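# Unweighted SOCM Learns Its Own Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unweighted SOCM is the loss for stochastic optimal control (SOC) obtained by deleting the importance weight from Stochastic Optimal Control Matching. Its regression target depends on reparameterization matrices, which are trained together with the control. We ask what these matrices learn once the weight is gone, and show that they learn the weight. Minimizing over path-dependent matrices turns the residual into the control error times the exact likelihood ratio, divided by one plus a $\chi^2$ divergence. The resulting training flow removes a state-independent error at a rate of at most one nat of KL divergence per unit time, according to a formula that is the same for every problem. On the positive side, the joint loss has no spurious critical points. Projected stochastic gradient descent on it converges globally for realizable linear control models, with no convexity of the costs. With deterministic matrices, convergence can fail on a one-dimensional bimodal problem.

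## 1 Introduction

Many algorithms for diffusion sampling and reward fine-tuning solve an SOC problem by regressing the control on a target computed along simulated trajectories. Stochastic Optimal Control Matching (SOCM; Domingo-Enrich et al., 2023) has a family of such targets, indexed by reparameterization matrices $M$. Its importance weight makes the expected gradient in the control independent of $M$, so training $M$ only reduces variance. The same weight makes SOCM impractical in high dimension.

In a taxonomy of SOC losses, Domingo-Enrich (2024) introduced Unweighted SOCM, which drops the weight and still trains $M$. It is among the best losses on several of that paper's benchmarks, and unstable on the hard double well. The one guarantee given is that the optimal control is a critical point for every $M$. The instability is attributed to the weakness of this guarantee.

Without the weight, nothing forces the training of $M$ to act on the variance alone. We determine what it does. Our contributions are as follows:

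- We minimize the loss over $M$ in closed form, for every sampling control and every choice of weight. The exact importance weight always reappears (Theorem 1). The joint loss has no spurious critical points (Proposition 1).
- We give sharp bounds on the resulting training flow (Theorem 2), and solve it for polynomial matrices of each degree (Proposition 2). On a linear problem, training $M$ raises the convergence time from $\Theta(\log d)$ to $\Theta(d/\log d)$ or $\Theta(d)$.
- We prove an $O(\log N/N)$ bound in KL divergence for simultaneous stochastic gradient descent on the control and on path-dependent matrices (Theorem 3). We show that deterministic matrices admit no such guarantee (Theorem 4).

**Related work.** For the weighted loss, Domingo-Enrich et al. (2023, Prop. 2 and Thm. 2) prove a bias-variance decomposition and characterize the best deterministic $M$ by a Fredholm equation. Adjoint Matching corresponds to one frozen $M$. Its critical points are studied by Domingo-Enrich et al. (2024) and by Domingo-Enrich and Han (2026), who leave finite-dimensional control models aside. Shen et al. (2026) characterize the stationary points of stop-gradient regression for a fixed target operator. Mou (2025) obtains statistical guarantees for bounded rewards through the exponential transform of the value function. We know of no earlier convergence result, positive or negative, for the unweighted loss with trained matrices.

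Several ingredients are classical. Regression with Stein control variates is known to act as a reweighting of the sample (Oates et al., 2017; Liu and Lee, 2017; Lam and Zhang, 2021). The projection behind Theorem 1 is that of the Hansen–Jagannathan bound (1991), and the one behind Proposition 2 is the low-degree likelihood ratio (Kunisky et al., 2019). A noiseless target at the optimum is the idea of Sticking the Landing (Roeder et al., 2017). Theorem 3 uses the stochastic Polyak step (Loizou et al., 2021). Variance-optimal matrices for score identities are studied by Duston and Bui-Thanh (2026).

## 2 The stochastic optimal control problem

The problem is

$$\min_u\ \mathbb E\Big[\int_0^T\big(\tfrac12|u(X_t,t)|^2+f(X_t,t)\big)dt+g(X_T)\Big],$$

$$dX_t=\big(b(X_t,t)+\sigma_tu(X_t,t)\big)dt+\sigma_t\,dB_t,\qquad X_0\sim p_0,$$

with state in $\mathbb R^d$. The optimal control is $u^*=-\sigma^\top\nabla V$, where the value function solves

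$$\partial_tV+b\cdot\nabla V+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2V)-\tfrac12|\sigma^\top\nabla V|^2+f=0,\qquad V(\cdot,T)=g.\tag{1}$$

For a vector field $h$ we set $(\nabla h)_{ij}=\partial_ih_j$. Matrix norms are operator norms.

**Assumption 1.** The matrix $\sigma_t$ is continuous and invertible, and $p_0$ has a finite second moment. The functions $b,f,g$ and their spatial gradients are continuous. $V$ solves (1) classically, and $\nabla V$ is $C^2$ in $x$ and $C^1$ in $t$. Both $\nabla b$ and $\nabla^2V$ are bounded. Controls are Borel and have linear growth, uniformly in $t$.

We work on path space with its augmented filtration $(\mathcal F_t)$. A control $v$ has law $\mathbb P^v$, under which $B^v$ is the driving Brownian motion. A star refers to $v=u^*$. We write

$$\delta=u-u^*,\qquad \delta_t=\delta(X_t,t),\qquad A_t=\nabla(b+\sigma u^*)(X_t,t).$$

The likelihood ratio of $\mathbb P^*$ to $\mathbb P^v$ on $[t,T]$ is

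$$Z_t=\exp\Big(-\int_t^T(v-u^*)\cdot dB^v_s-\tfrac12\int_t^T|v-u^*|^2ds\Big).$$

As in all Iterative Diffusion Optimization methods of matching type (Nüsken and Richter, 2021), trajectories are simulated with a control $v$ and detached before the loss is differentiated. Training is *on-policy* when $v$ is the current control.

## 3 Matching losses with trained matrices

### 3.1 Existing loss functions

Let $\mathcal M$ be the set of matrix processes $M_t(s)=\mathrm{Id}+\int_t^s\partial_sM_t(s')\,ds'$ whose derivative is jointly measurable, is progressive in $s$, and satisfies

$$\mathbb E^*\int_0^T\!\!\int_t^T\|\partial_sM_t(s)\|^2\,ds\,dt<\infty.$$

Path dependence is allowed, as in Assumption 1 of Domingo-Enrich (2024). The integrability condition excludes the degenerate choice $M_t(T)\equiv0$, for which the target ignores $g$.

The SOCM target is

$$\omega_t(M)=\int_t^TM_t(s)\nabla f\,ds+M_t(T)\nabla g(X_T)+\int_t^T\big(\partial_sM_t(s)-M_t(s)\nabla b\big)\sigma_s^{-\top}\big(v\,ds+dB^v_s\big).$$

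Since $v\,ds+dB_s^v=\sigma_s^{-1}(dX_s-b\,ds)$, it is a function of the path alone. For a weight $W>0$ that depends on the path, define

$$r_t=u(X_t,t)+\sigma_t^\top\omega_t(M),\qquad \mathcal L^{v,W}(u,M)=\mathbb E^v\Big[W\int_0^T|r_t|^2dt\Big].$$

SOCM uses $W=e^{-V(X_0,0)}Z_0$. Unweighted SOCM uses $W=1$, and we then write $\mathcal L^v$. Adjoint Matching uses $W=1$ and freezes $M$ at the solution of $\partial_sM=M\nabla b$.

### 3.2 New identities

**Lemma 1 (All unbiased targets are SOCM targets).** For every control $u$ and every $M\in\mathcal M$,

$$r_t=\delta_t+\int_t^TD_t(s)\,dB^*_s,\qquad D_t(s)=\sigma_t^\top\big(\partial_sM_t(s)-M_t(s)A_s\big)\sigma_s^{-\top}.\tag{2}$$

As $M$ ranges over $\mathcal M$, the residual ranges over all $R\in L^2(dt\otimes\mathbb P^*)$ such that $\mathbb E^*[R_t\mid\mathcal F_t]=\delta_t$.

Let $M^*$ solve $\partial_sM=MA_s$. By (2), the residual at $M^*$ is exactly $\delta_t$. The residual at $(u^*,M^*)$ therefore vanishes on almost every trajectory, whichever control generated it. This settles the question of spurious critical points when $M$ is trained in a class containing $M^*$.

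**Proposition 1 (Critical points).** Let $u$ and $M$ range over affine families that contain $u^*$ and $M^*$. Suppose that $\mathcal L^v(u,M)$ is finite and that its first variations in $u$ and in $M$ vanish, with $v$ held fixed. Then $u=u^*$ almost everywhere. The control $v$ is arbitrary and may equal $u$.

One might expect training to drive $M$ towards $M^*$ and so reveal the error $\delta$. Our main result shows that it does something else.

**Theorem 1 (The importance weight returns).** Let $u,v$ be controls, and let $W>0$ satisfy $\mathbb E^v[W(1+\int_0^T|\delta_t|^2dt)]<\infty$. Set $\Psi_t=\mathbb E^v[Z_t^2/W\mid\mathcal F_t]$, with the convention $1/\infty=0$. Then

$$\inf_{M\in\mathcal M}\mathcal L^{v,W}(u,M)=\mathbb E^v\int_0^T\frac{|\delta_t|^2}{\Psi_t}\,dt,\tag{3}$$

and every minimizer satisfies

$$W\,r_t=\frac{Z_t}{\Psi_t}\,\delta_t.\tag{4}$$

A minimizer exists when $W=1$ and $v-u^*$ is bounded.

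By (4), the single-trajectory gradient in the parameters $\theta$ of the control is

$$2\int_0^T\frac{Z_t}{\Psi_t}\,(\partial_\theta u)^\top(u-u^*)\,dt.$$

This is importance-weighted regression on $u^*$. Deleting, clipping or tempering the weight changes only the $\mathcal F_t$-measurable factor $\Psi_t$. For the SOCM weight, (4) reduces to $r_t=\delta_t$.

For $W=1$ we have $\Psi_t=1+\chi^2$, where $\chi^2$ is the divergence of $\mathbb P^*$ from $\mathbb P^v$ on $[t,T]$, given $X_t$. The conditional mean of the residual is $\delta_t/\Psi_t$, and its conditional second moment is $\Psi_t$ times the squared mean. The matrices lower the loss by cancelling the error, and what remains has the signal-to-noise ratio of importance sampling.

## 4 A taxonomy of reparameterization matrices

**Matrices trained to optimality.** Consider on-policy Unweighted SOCM in function space, with $M$ minimized again at every instant. Half of the first variation in $u$ is $\mathbb E^u[r_t\mid X_t=x]$. By (4), the training flow is

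$$\partial_\tau u_\tau=-\frac{u_\tau-u^*}{\Psi^{u_\tau}},\qquad \Psi^u(x,t)=\mathbb E^u[Z_t^2\mid X_t=x].\tag{5}$$

Let $K(\tau)=\mathrm{KL}(\mathbb P^{u_\tau}\|\mathbb P^*)$, which is also the excess control cost.

**Theorem 2 (One nat per unit time).** Suppose that $a_-(t)\le|u_0(x,t)-u^*(x,t)|\le a_+(t)$ for bounded Borel functions $a_\pm\ge0$, and set $K_\pm=\frac12\int_0^Ta_\pm^2\,dt$. Then (5) has a unique global solution with bounded error, and

$$(e^{2K_-}-1)\,e^{-2\tau}\ \le\ e^{2K(\tau)}-1\ \le\ (e^{2K_+}-1)\,e^{-2\tau}.$$

In particular, $K(\tau)\ge K_--\tau$, and $K(\tau)\le\varepsilon$ once $\tau\ge K_++\frac12\log\frac1{2\varepsilon}$.

Both bounds are equalities when the initial error does not depend on the state. They involve neither $b,f,g,\sigma$ nor the dimension. Multimodality does not obstruct this flow, but no problem is easy enough to speed it up.

**Polynomial matrices.** Most of the slowdown is already present for deterministic matrices, the kind used in practice. Let $\mathcal M_k\subset\mathcal M$ consist of the matrices for which $\partial_sM_t(s)$ lies in the Wiener chaoses of $B^*$ of order at most $k$. Thus $\mathcal M_0$ is the deterministic class. Write $\exp_j(y)=\sum_{i\le j}y^i/i!$.

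**Proposition 2 (Polynomial matrices).** Suppose that $X_0$ is deterministic, that $b+\sigma u^*$ is affine in $x$, and that $\delta=\delta(t)$ is bounded and does not depend on the state. Set $S_t=\int_t^T|\delta|^2ds$ and $K=S_0/2$. The minimizer of $\mathcal L^u(u,\cdot)$ over $\mathcal M_k$ satisfies

$$\mathbb E^u[r_t\mid X_t]=\frac{\delta(t)}{\exp_{k+1}(S_t)},\qquad \mathcal L^u(u,M)=\int_0^{2K}\frac{dy}{\exp_{k+1}(y)}.$$

Along the corresponding flow, $K'=-\int_0^{2K}dy/\exp_{k+1}(y)$.

The table lists the consequences as $K\to\infty$. The constants $c_k=\int_0^\infty dy/\exp_{k+1}(y)$ decrease from $c_1=\pi/2$ to $1$.

| Matrices | Mean residual | Loss | Time from $K$ to $1$ |
|---|---|---|---|
| Frozen at $M^*$ | $\delta$ | $2K$ | $\frac12\log K$ |
| Trained, deterministic | $\delta/(1+S_t)$ | $\log(1+2K)$ | $\sim K/\log K$ |
| Trained, degree $k\ge1$ | $\delta/\exp_{k+1}(S_t)$ | $\to c_k$ | $\sim K/c_k$ |
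| Trained, unrestricted | $\delta e^{-S_t}$ | $1-e^{-2K}$ | $\sim K$ |

**Matrices trained simultaneously.** We now turn to one trajectory per step and a parametric control. Take $\sigma=\mathrm{Id}$ and

$$u_\theta=u_{\rm init}+\sum_{i=1}^p\theta_i\varphi_i,\qquad u^*=u_{\theta^*},$$

where $u_{\rm init}$ and the $\varphi_i$ are controls of class $C^1$ in $x$. Put $\varphi_0=b+u_{\rm init}$ and $\theta_0^*=\beta_0=1$. Fix positive numbers with $|\theta_i^*|\le\beta_i$, $\|\nabla\varphi_i\|\le L_i$ and $\|\nabla b\|\le L_0$. Set $L=\sum_{i=0}^p\beta_iL_i$.

The control features determine features for $M$, so no further realizability assumption is needed. For a nonempty word $w=(w_1,\dots,w_k)$ over $\{0,\dots,p\}$, let

$$I^w_t(s)=\int_{t<s_1<\dots<s_k<s}\nabla\varphi_{w_1}(X_{s_1},s_1)\cdots\nabla\varphi_{w_k}(X_{s_k},s_k)\,ds_1\cdots ds_k,$$

$$c_w=\prod_j\Big(\frac{2L\beta_{w_j}}{L_{w_j}}\Big)^{1/2},\qquad M^\psi=\mathrm{Id}+\sum_w\psi_wc_wI^w\quad(\psi\in\ell^2).$$

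Let $\Theta$ be the closed convex set of pairs $\vartheta=(\theta,\psi)$ such that $|\theta_i|\le\beta_i$ for all $i$ and $\|\partial_sM_t^\psi(s)\|\le Le^{L(s-t)}$ on every path.

Start at $\vartheta_0=0$. At step $n$, simulate one trajectory with a control $v_n$, which may depend on the earlier steps. Compute $\ell_n=\int_0^T|r_t|^2dt$ and its gradient at $\vartheta_n$, and update

$$\vartheta_{n+1}=\operatorname{Proj}_\Theta\Big(\vartheta_n-\frac{2\ell_n}{\|\nabla\ell_n\|^2}\nabla\ell_n\Big).\tag{6}$$

If $\nabla\ell_n=0$, do not move.

The size of the costs enters through a number $\Gamma$. With $\Phi=[\varphi_1\cdots\varphi_p]$, we require that for all $q\ge2$ and all controls $v$ used,

$$\Big\|\Big(\int_0^T\|\Phi\|^2dt\Big)^{1/2}+\sqrt T\Big(|\nabla g(X_T)|+\int_0^T(|\nabla f|+3L|v|)\,dt\Big)\Big\|_{L^q(\mathbb P^v)}\le\Gamma\sqrt q.$$

On-policy, such a $\Gamma$ exists whenever $p_0$ is sub-Gaussian and $\nabla f$ has linear growth.

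**Theorem 3 (Global convergence).** Let $C=6e^{3LT}(1+|\theta^*|^2)(\Gamma+3LT\sqrt d)^2$. For any sampling controls, the distance $\|\vartheta_n-\vartheta^*\|$ to the parameters of $(u^*,M^*)$ is almost surely nonincreasing, and

$$\frac1N\sum_{n<N}\mathbb E\,\mathcal L^{v_n}(u_{\theta_n},M^{\psi_n})\le\frac{C\log(eN)}N.$$

On-policy,

$$\frac1N\sum_{n<N}\mathbb E\,\mathrm{KL}(\mathbb P^{u_{\theta_n}}\|\mathbb P^*)\le\frac{e^{6LT}C\log(eN)}{2N}.$$

Off-policy, (3) converts the first bound into a bound on the error weighted by $1/\Psi_t$. On-policy, the only exponential factor involves $LT$, while $d$, $\Gamma$ and $|\theta^*|$ enter polynomially. The theorem counts trajectories. It makes no claim about the arithmetic cost of the infinite-dimensional update.

## 5 Simple stochastic optimal control examples

In these examples $b=f=0$, $\sigma=\mathrm{Id}$ and $X_0=0$.

**Linear.** Let $g(x)=\sum_ix_i$ and $u_0=0$, so that $K=dT/2$. Here $M^*=\mathrm{Id}$, which is the Adjoint Matching choice. Keeping it frozen brings $K$ down to $1$ in time $\Theta(\log d)$. Minimizing the loss over $M$ abandons this noiseless target. The time becomes $\Theta(d/\log d)$ for deterministic matrices and $\Theta(d)$ for unrestricted ones, where the loss stays below $1$ throughout.

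**Bimodal.** Let $d=1$ and $g(x)=-\log\cosh x$. Then $u^*(x,t)=\tanh x$, and the optimal terminal law is $\frac12\mathcal N(T,T)+\frac12\mathcal N(-T,T)$. Now $M^*$ depends on the path. Consider the model

$$u_\theta(x,t)=\tanh x+\theta\,\chi(t)\operatorname{sech}^2x,\qquad \chi=1\text{ on }[0,1],\quad\chi=2\text{ on }(1,T].$$

Parameterize all deterministic matrices by $\psi=\partial_sM\in L^2(\{0\le t\le s\le T\})$.

**Theorem 4 (Deterministic matrices can fail).** Let $T\ge16$. Consider the on-policy flow $\dot\theta=-\partial_\theta\mathcal L^v$, $\dot\psi=-\eta\nabla_\psi\mathcal L^v$, with $v=u_\theta$ detached. For every $\eta>0$ and every initial condition with $\theta(0)\ne0$, the parameter $\theta(\tau)$ does not converge to the optimal value $0$.

Theorem 3 applies to this same control model. The failure is therefore caused by the class of matrices, and it takes the form of repulsion from the optimum. This is consistent with the reported double-well instability, although we do not prove that it explains that experiment. The quartic potential used there also lies outside Assumption 1.

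## 6 Conclusion

In Unweighted SOCM, the reparameterization matrices change the expected gradient as well as its variance. A class containing $M^*$ makes the problem a consistent least-squares system, which gives global convergence. Minimizing over all matrices, however, restores the importance weight and makes the training time proportional to the initial divergence. Deterministic matrices suffer nearly the same slowdown and can lose stability. It remains open whether a small class of path-dependent matrices can be both stable and fast.

## A Preliminaries

We use two standard facts (Karatzas and Shreve, 1991, Secs. 3.4 and 3.5).

**Girsanov theorem.** For controls of linear growth, the laws $\mathbb P^v$ are equivalent, and $\sup_t|X_t|$ is square integrable under each of them. Moreover $dB^*=dB^v+(v-u^*)\,dt$, and

$$\mathbb E^v[Z_t\,\xi\mid\mathcal F_t]=\mathbb E^*[\xi\mid\mathcal F_t],\qquad \mathrm{KL}(\mathbb P^u\|\mathbb P^*)=\tfrac12\mathbb E^u\int_0^T|\delta_t|^2dt.$$

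**Martingale representation.** The optimal drift is Lipschitz, so the filtration is generated by $X_0$ and $B^*$. For every $\xi\in L^2(\mathbb P^*)$ there is then a square-integrable progressive $H$ such that $\xi-\mathbb E^*[\xi\mid\mathcal F_t]=\int_t^TH_s\,dB_s^*$ for all $t$.

## B Proofs of the new identities

### B.1 Proof of Lemma 1: all unbiased targets are SOCM targets

Let $Y_s=\nabla V(X_s,s)$. Differentiating (1) and applying Itô's formula gives

$$dY_s=-(\nabla b\,Y_s+\nabla f)\,ds+\nabla^2V\sigma_s\,dB_s^*.$$

Write $M$ for $M_t(s)$. The product rule on $[t,T]$ yields

$$M_t(T)\nabla g+\int_t^TM\nabla f\,ds-\int_t^T(\partial_sM-M\nabla b)Y_s\,ds=Y_t+\int_t^TM\nabla^2V\sigma_s\,dB_s^*.$$

In the definition of $\omega_t$, substitute $\sigma_s^{-\top}(v\,ds+dB_s^v)=-Y_s\,ds+\sigma_s^{-\top}dB_s^*$. Since $A=\nabla b-\nabla^2V\sigma\sigma^\top$, we obtain

$$\omega_t=Y_t+\int_t^T(\partial_sM-MA_s)\sigma_s^{-\top}dB_s^*.$$

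This proves (2), because $\sigma_t^\top Y_t=-u^*(X_t,t)$.

Let $\mathcal N$ be the subspace of $L^2(dt\otimes\mathbb P^*)$ on which $\mathbb E^*[N_t\mid\mathcal F_t]=0$. The map $D\mapsto(\int_t^TD_t(s)\,dB_s^*)_t$ is an isometry from square-integrable progressive kernels into $\mathcal N$, so its range is closed.

By martingale representation, the range contains $h(t)(\xi-\mathbb E^*[\xi\mid\mathcal F_t])$ for every bounded $h$ and $\xi\in L^2$. These are the orthogonal projections onto $\mathcal N$ of a total family, so the range is all of $\mathcal N$.

Finally, given $D$, solve $\partial_sM=MA_s+\sigma_t^{-\top}D_t(s)\sigma_s^\top$ with $M_t(t)=\mathrm{Id}$. Since $A$ is bounded, Grönwall's inequality shows that $M\in\mathcal M$ exactly when $D$ is square integrable. ∎

### B.2 Proof of Proposition 1: critical points

The residual is affine in $(u,M)$ and vanishes at $(u^*,M^*)$. Its variation in the direction $u-u^*$ is $\delta_t$, and its variation in the direction $M-M^*$ is $r_t-\delta_t$. Both belong to $L^2(dt\otimes\mathbb P^v)$.

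The two first variations therefore add up to $2\mathcal L^v(u,M)$, which must be zero. Hence $r=0$ almost everywhere, under $\mathbb P^v$ and so under $\mathbb P^*$. It follows that $\delta_t=\mathbb E^*[r_t\mid\mathcal F_t]=0$. ∎

### B.3 Proof of Theorem 1: the importance weight returns

Write $\mathbb E_t=\mathbb E^v[\,\cdot\mid\mathcal F_t]$. Lemma 1 gives $\mathbb E_t[Z_tr_t]=\delta_t$. Where $\Psi_t<\infty$, expanding the square gives

$$\mathbb E_t\big[W|r_t|^2\big]=\frac{|\delta_t|^2}{\Psi_t}+\mathbb E_t\Big[W\Big|r_t-\frac{Z_t\delta_t}{W\Psi_t}\Big|^2\Big].$$

Where $\Psi_t=\infty$, the left side is at least $0$, with equality only if $r_t=0$. This proves the lower bound in (3), and shows that equality forces (4).

For the upper bound, set

$$Q_n=\min(Z_t/W,n),\qquad \Psi^{(n)}=\mathbb E^*[Q_n\mid\mathcal F_t],\qquad m=\mathbb E_tW.$$

Then $\Psi^{(n)}\uparrow\Psi_t$, and $m\Psi_t\ge1$ by Cauchy–Schwarz. Define $R_t^n=\delta_tQ_n/\Psi^{(n)}$ on the event $\{\Psi^{(n)}\ge\max(1/n,1/m)\}$, and $R_t^n=\delta_t$ elsewhere. We have $|R_t^n|\le n^2|\delta_t|$ and $\mathbb E^*[R_t^n\mid\mathcal F_t]=\delta_t$. By Lemma 1, $R^n$ is the residual of some $M\in\mathcal M$.

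Since $WQ_n^2\le Z_tQ_n$, the quantity $\mathbb E_t[W|R_t^n|^2]$ is at most $|\delta_t|^2/\Psi^{(n)}$ on the event, and equals $m|\delta_t|^2$ elsewhere. These bounds are dominated by $m|\delta_t|^2$, which is integrable. They converge to $|\delta_t|^2/\Psi_t$: if $\Psi_t>1/m$ the event eventually holds, and otherwise both bounds equal the limit. Dominated convergence proves (3).

If $W=1$ and $v-u^*$ is bounded, then $\Psi_t\ge1$ and the conditional moments of $Z_t$ are bounded. Hence $\delta_tZ_t/\Psi_t$ lies in $L^2(dt\otimes\mathbb P^*)$ and has conditional $\mathbb P^*$-mean $\delta_t$. Lemma 1 provides a minimizer. ∎

## C Proofs of the taxonomy

### C.1 Proof of Theorem 2: one nat per unit time

By a change of measure,

$$\Psi^u(x,t)=\mathbb E^*_{x,t}\Big[e^{-\int_t^T\delta\cdot dB^*-\frac12\int_t^T|\delta|^2ds}\;e^{\int_t^T|\delta|^2ds}\Big].\tag{7}$$

The first factor has mean one. Any deterministic upper or lower bound on $\int_t^T|\delta|^2ds$ is thus the same bound on $\log\Psi^u$. In particular, $\Psi^u\ge1$.

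*Existence.* Differentiating the integrand of (7) in a bounded direction $h$ multiplies it by $-\int h\cdot dB^*+\int\delta\cdot h\,ds$. By Cauchy–Schwarz, $\delta\mapsto\Psi^u$ is locally Lipschitz on the Banach space of bounded Borel functions. So (5) has a unique local solution, of the form

$$u_\tau-u^*=(u_0-u^*)e^{-z},\qquad z(x,t,\tau)=\int_0^\tau\frac{d\tau'}{\Psi^{u_{\tau'}}(x,t)}\ge0.$$

The error does not grow, so the solution is global.

*Explicit barriers.* Define

$$S_\pm(t,\tau)=\log\Big(1+\big(e^{\int_t^Ta_\pm^2ds}-1\big)e^{-2\tau}\Big),\qquad y_\pm(t,\tau)=\tau+\tfrac12\big(S_\pm(t,\tau)-S_\pm(t,0)\big).$$

Differentiating in $\tau$ and in $t$ gives

$$y_\pm(t,\tau)=\int_0^\tau e^{-S_\pm(t,\tau')}d\tau',\qquad S_\pm(t,\tau)=\int_t^Ta_\pm(s)^2e^{-2y_\pm(s,\tau)}ds.$$

*Comparison.* Let $m(\tau)=\sup_{x,t}(y_+-z)^+$. Since $e^{-2y}$ is decreasing and 2-Lipschitz for $y\ge0$,

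$$|u_\tau-u^*|^2\le a_+^2(e^{-2y_+}+2m).$$

By (7), $\log\Psi^{u_\tau}\le S_++4K_+m$, and so $1/\Psi^{u_\tau}\ge e^{-S_+}-4K_+m$. Integrating gives $m(\tau)\le4K_+\int_0^\tau m$, hence $m=0$.

Likewise, let $m(\tau)=\sup_{x,t}(z-y_-)^+$. Then $\log\Psi^{u_\tau}\ge\max(0,S_--4K_-m)$, so $1/\Psi^{u_\tau}\le e^{-S_-}+4K_-m$. Again $m=0$.

We conclude that $a_-e^{-y_-}\le|u_\tau-u^*|\le a_+e^{-y_+}$. Therefore $S_-(0,\tau)\le2K(\tau)\le S_+(0,\tau)$, which is the claim. ∎

### C.2 Proof of Proposition 2: polynomial matrices

Since $A$ is deterministic, $M\in\mathcal M_k$ exactly when $D$ has chaos order at most $k$. In that case $r_t$ has order at most $k+1$ in $B^*$. It also has order at most $k+1$ in $B^u$, because the two Brownian motions differ by a deterministic shift.

Under $\mathbb P^u$, the $i$th chaos component of $Z_t$ has second moment $S_t^i/i!$. Let $\hat Z_t$ be the sum of the components with $i\le k+1$. Then $\delta(t)=\mathbb E^u[Z_tr_t]=\mathbb E^u[\hat Z_tr_t]$. Cauchy–Schwarz gives

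$$\mathbb E^u|r_t|^2\ge\frac{|\delta(t)|^2}{\exp_{k+1}(S_t)},\qquad\text{with equality exactly when}\qquad r_t=\frac{\delta(t)\hat Z_t}{\exp_{k+1}(S_t)}.$$

This candidate is a polynomial of degree at most $k+1$ in $\int_t^T\delta\cdot dB^*$. It is independent of $\mathcal F_t$ and has $\mathbb P^*$-mean $\delta(t)$. Its Itô integrand has order at most $k$, so it is the residual of a matrix in $\mathcal M_k$.

The formula for the mean residual follows from $\mathbb E^u\hat Z_t=1$. That mean does not depend on the state, so the flow preserves the hypothesis on $\delta$. Both the loss and $-K'$ equal $\int_0^T|\delta|^2/\exp_{k+1}(S_t)\,dt$. Substitute $y=S_t$. ∎

### C.3 Proof of Theorem 3: global convergence

*Step 1: the optimum is feasible.* We have $A=\sum_{i=0}^p\theta_i^*\nabla\varphi_i$, so $\|A\|\le L$. Picard iteration of $\partial_sM=MA$ shows that $M^*=M^{\psi^*}$, with $\psi_w^*=c_w^{-1}\prod_j\theta^*_{w_j}$. Moreover,

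$$\|\psi^*\|^2=\sum_{k\ge1}\Big(\sum_{i=0}^p\frac{(\theta_i^*)^2L_i}{2L\beta_i}\Big)^k\le1,\qquad \|\partial_sM_t^*(s)\|\le Le^{L(s-t)}.$$

Thus $\vartheta^*\in\Theta$ and $\|\vartheta^*\|^2\le1+|\theta^*|^2$.

*Step 2: the Jacobian of the residual.* From $\|I^w\|\le T^k\prod_jL_{w_j}/k!$ we get

$$\sum_wc_w^2\|I^w\|^2\le\sum_{k\ge0}\frac{(2L^2T^2)^k}{k!^2}\le e^{3LT},\qquad \sum_wc_w^2\|\partial_sI^w\|^2\le2L^2e^{3LT}.$$

It follows that $\sum_wc_w^2\|\partial_sI^w-I^w\nabla b\|^2\le9L^2e^{3LT}$.

The target is linear in $M$. On almost every trajectory we therefore have $r=J(\vartheta-\vartheta^*)$, where the linear map $J$ into $L^2([0,T];\mathbb R^d)$ is

$$J(\theta,\psi)_t=\Phi(X_t,t)\theta+\sum_w\psi_wc_w\,\omega_t(I^w).$$

The $\ell^2$ norm of $(c_w\omega_t(I^w))_w$ is at most

$$e^{3LT/2}\Big(|\nabla g|+\int_0^T(|\nabla f|+3L|v|)\,ds\Big)+\|N_t\|.$$

Here $N_t$ is an $\ell^2$-valued integral against $B^v$, whose integrand has squared Hilbert–Schmidt norm at most $9dL^2e^{3LT}$. Itô's formula for the $q$th power of the norm gives $\mathbb E^v[\|N_t\|^q]^{2/q}\le9(q-1)dL^2e^{3LT}T$. By Minkowski's inequality,

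$$\mathbb E^v[\|J\|^q]^{1/q}\le G\sqrt q,\qquad G=e^{3LT/2}(\Gamma+3LT\sqrt d).$$

Let $J_n$ be this map at step $n$. Taking $q=2\log(eN)$ gives

$$\mathbb E\max_{n<N}\|J_n\|^2\le N^{2/q}G^2q\le6G^2\log(eN).$$

*Step 3: descent.* At step $n$, we have $\nabla\ell_n=2J_n^*r$ and $\langle J_n^*r,\vartheta_n-\vartheta^*\rangle=\ell_n$. In particular, $\ell_n=0$ whenever the gradient vanishes. Otherwise, since projection is nonexpansive, (6) gives

$$\|\vartheta_{n+1}-\vartheta^*\|^2\le\|\vartheta_n-\vartheta^*\|^2-\frac{\ell_n^2}{\|J_n^*r\|^2}\le\|\vartheta_n-\vartheta^*\|^2-\frac{\ell_n}{\|J_n\|^2}.$$

Summing, $\sum_{n<N}\ell_n\le\|\vartheta^*\|^2\max_{n<N}\|J_n\|^2$. Taking expectations proves the first bound.

*Step 4: from the loss to the divergence.* On $\Theta$ we have $\|M_t(s)\|\le e^{L(s-t)}$, so $\|D_t(s)\|\le2Le^{L(s-t)}$. On-policy, (2) gives

$$\mathbb E^u[r_t\mid\mathcal F_t]=\delta_t+\mathbb E^u\Big[\int_t^TD_t(s)\delta_s\,ds\,\Big|\,\mathcal F_t\Big].$$

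Let $\epsilon(t)$ and $\rho(t)$ be the $L^2(\mathbb P^u)$ norms of $\delta_t$ and $r_t$, and let $F(t)=\int_t^Te^{L(s-t)}\epsilon(s)\,ds$. Then $\epsilon\le\rho+2LF$, and $-F'=\epsilon+LF\le\rho+3LF$. Hence $F(t)\le\int_t^Te^{3L(s-t)}\rho(s)\,ds$. Young's convolution inequality yields

$$\|\epsilon\|_{L^2}\le\big(1+\tfrac23(e^{3LT}-1)\big)\|\rho\|_{L^2}\le e^{3LT}\|\rho\|_{L^2}.$$

That is, $2\,\mathrm{KL}(\mathbb P^u\|\mathbb P^*)\le e^{6LT}\mathcal L^u(u,M)$. The second bound follows. ∎

## D Proof of Theorem 4: deterministic matrices can fail

Here $V(x,t)=-\log\cosh x-(T-t)/2$ and $d\mathbb P^*/d\mathbb P^0=e^{-T/2}\cosh X_T$, where $\mathbb P^0$ is Wiener measure. Let $h_t=\operatorname{sech}^2X_t=A_t$. Itô's formula gives

$$dh_t=-h_t^2\,dt+d(\text{martingale})\qquad\text{under }\mathbb P^*.\tag{8}$$

Set $\kappa=\mathbb E^*h_T$. Then $\kappa\le e^{-T/2}$, so $\kappa T<0.006$.

*Step 1: the best matrices at $\theta=0$.* Let $m$ be deterministic with $m(t)=1$. Applying (8) to $m^2h$ gives

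$$\mathbb E^*\int_t^T(m'-mh_s)^2ds=\int_t^T(m')^2ds-\kappa\,m(T)^2+\mathbb E^*h_t.$$

The part that is quadratic in $m'$ is at least $(1-\kappa T)\int(m')^2$. So the loss at $\theta=0$ is strongly convex in $\psi$. For a given $m(T)$ the best $m$ is affine, and optimizing $m(T)$ gives the minimizer

$$M_t^\circ(s)=\frac{1-\kappa(T-s)}{1-\kappa(T-t)}\in[1,1.01].$$

*Step 2: the optimum repels.* Let $\phi_t=\chi(t)h_t$. By (2), $\dot\theta=-2\theta\,q(\theta,\psi)$, where

$$q(\theta,\psi)=\mathbb E^{u_\theta}\int_0^T\phi_t\Big(\phi_t+\int_t^TD_t(s)\phi_s\,ds\Big)dt.$$

By (8), the drift of $s\mapsto M_t(s)h_s$ under $\mathbb P^*$ is $D_t(s)h_s$. Integrating separately before and after $s=1$, we obtain

$$q(0,\psi^\circ)=2\int_0^T\chi(t)M_t^\circ(T)\,\mathbb E^*[h_th_T]\,dt-\int_0^1M_t^\circ(1)\,\mathbb E^*[h_th_1]\,dt.$$

Since $h_t\le1$, the first term is at most $4.04\,\kappa T<0.025$.

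The drift of $\log\cosh X_t$ under $\mathbb P^*$ is $\tanh^2X_t+\frac12h_t\le1$. Jensen's inequality therefore gives $\mathbb E^*[h_th_1]\ge e^{-2t-2}$, so the second integral exceeds $0.058$. Hence $q(0,\psi^\circ)<-0.03$.

*Step 3: conclusion.* Suppose that $\theta(\tau)\to0$. As $\theta\to0$, the density $d\mathbb P^{u_\theta}/d\mathbb P^*$ tends to $1$ in $L^2(\mathbb P^*)$. We also have the deterministic bound

$$|D_t(s)|\le|\psi_t(s)|+1+\sqrt T\,\|\psi_t\|_{L^2}.$$

Together these show that $q$ is continuous at $(0,\psi^\circ)$.

By the Burkholder–Davis–Gundy inequality, $(\mathbb E^*r_t^4)^{1/2}$ is at most a constant times $1+\|\psi_t\|^2$ for $|\theta|\le1$. The on-policy losses at $\theta$ and at $0$ thus differ by $o(1)(1+\|\psi\|^2)$, uniformly in $\psi$. Both are quadratic in $\psi$, so their gradients differ by $o(1)(1+\|\psi\|)$. Step 1 now gives

$$\tfrac12\tfrac{d}{d\tau}\|\psi-\psi^\circ\|^2\le-2\eta(1-\kappa T)\|\psi-\psi^\circ\|^2+o(1)(1+\|\psi\|)\|\psi-\psi^\circ\|,$$

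so $\psi(\tau)\to\psi^\circ$. By Step 2, $q$ is eventually negative along the flow. But

$$|\theta(\tau)|=|\theta(0)|\exp\Big(-2\int_0^\tau q\,d\tau'\Big)$$

is then positive and eventually increasing. This contradicts $\theta(\tau)\to0$. ∎
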